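# Learning Stochastic Fields from Symmetry Alone: Which Groups Suffice and How Many Tasks Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Wind maps, flows and images are often modelled as stochastic fields whose law is invariant under translations and under a fiber group $H$ of rotations and reflections. Equivariant neural processes learn such a law from tasks, each consisting of noisy observations at scattered locations. We determine when invariance is by itself enough for this to succeed. Our class contains all bounded invariant fields, with no smoothness, mixing or Gaussianity assumed. If no nonzero vector has a finite $H$-orbit, then with $T$ tasks of $N$ points the minimax log-likelihood gap to the true posterior is $(\mathrm{Cap}-N^{-1}\log T)_++O(N^{-1/2})$, where $\mathrm{Cap}$ is the Shannon capacity of one observation. For every other group, including all finite ones, the gap is $\mathrm{Cap}-o(1)$ however large $T$ is, which is what one gets by ignoring the data. For groups of the first kind, we also prove the rate $T^{-1/2}$, up to logarithms, at every fixed $N$. Posteriors given nearby observations can even be learned from a single field. The upper bounds rest on a compression theorem for the $N$-point marginals of invariant fields.

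## 1. Introduction

A physical field such as wind or temperature is usually measured at a few scattered places and has to be predicted everywhere else. The best prediction is the posterior under the true distribution of fields, which is unknown. Neural processes learn it from a collection of earlier tasks (Garnelo et al., 2018).

Holderrieth, Hutchinson and Teh (2021) argued that what we do know about this distribution is its symmetry. They showed that invariant priors have equivariant posteriors and built Steerable Conditional Neural Processes on this fact. Their experiments suggest that symmetry makes learning more data-efficient. Their theorems describe which maps can be represented, and leave open whether the posterior can be learned.

It is not clear that symmetry alone should allow any learning. Every task has a new field and new locations, so no configuration of points is ever seen twice, even up to a rigid motion. One normally passes between nearby configurations by assuming smoothness. An invariant field, however, can have structure at every scale.

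We show that the right symmetry makes such assumptions unnecessary. Our contributions are the following:

1. We characterise the fiber groups for which the class of all bounded invariant fields is learnable. For these groups we find the number of tasks required, including the exact constant in the exponent.
2. We give an equivariant learner that adapts to the prior. If a task reveals about $I$ nats about its field, then about $e^I$ tasks suffice.
3. For small context sets we prove a rate whose exponent depends on neither the dimension nor the context size. We also prove a version that needs no training tasks.
4. We derive these upper bounds from one structural fact: the $N$-point marginals of all invariant fields have metric entropy $\epsilon^{-2}$, up to logarithms and a polynomial in $N$.

## 2. Invariant Fields and Learning Tasks

Let $H\subset O(n)$ be a closed subgroup, let $G=T(n)\rtimes H$ be its semidirect product with the translations, and let $\rho:H\to O(d)$ be a continuous representation. An element $g\in G$ with linear part $h$ acts on a field $F:\mathbb R^n\to\mathbb R^d$ by
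$$g.F(x)=\rho(h)F(g^{-1}x).$$
Write $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Let $\mathcal P$ be the set of laws of all jointly measurable random fields $F:\mathbb R^n\to\mathbb B$ such that $g.F$ and $F$ have the same law for every $g\in G$.

A **task** is generated by drawing $F\sim P$, drawing $x_1,\dots,x_N$ independently from the uniform distribution $\mu$ on the unit ball of $\mathbb R^n$, and observing
$$y_a=F(x_a)+\sigma\zeta_a.$$
The $\zeta_a$ are independent standard Gaussian vectors and $\sigma>0$ is known. The size of the window plays no role, because $\mathcal P$ is closed under rescaling space. We write $X$ and $Y$ for the locations and labels, and $Z_a$ for the first $a$ pairs.

A **learner** sees $T$ independent tasks and returns predictive densities $Q(y\mid x,Z)$ of any form. On a new task we compare it with the true posterior predictive $p$:
$$r(Q,P)=\frac1N\sum_{a=1}^N\mathbb E\log\frac{p(y_a\mid x_a,Z_{a-1})}{Q(y_a\mid x_a,Z_{a-1})},\qquad \mathcal R(T,N)=\inf_Q\sup_{P\in\mathcal P}r(Q,P).$$
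This is the excess of the usual neural process loss when the context size is uniformly random.

Two quantities govern the answer. The first is the capacity of one observation,
$$\mathrm{Cap}=\max I(U;U+\sigma\zeta),$$
where the maximum is over random vectors $U\in\mathbb B$. There is a fixed density that ignores all data and has $r\le\mathrm{Cap}$ for every prior (Appendix A). The second is a property of the group.

**Definition 1.** We say that $H$ **has a finite orbit** if $H\xi$ is finite for some nonzero $\xi\in\mathbb R^n$.

Typical examples are:

1. **No finite orbit:** $SO(n)$ and $O(n)$ for $n\ge2$, and also the circle group acting on $\mathbb C^2=\mathbb R^4$ by scalar multiplication.
2. **A finite orbit:** the trivial group, the groups $C_m$ and $D_m$, and the rotations of $\mathbb R^3$ about a fixed axis.

Constants $c,C>0$ depend only on $n,d,\sigma,H,\rho$ unless indicated otherwise, and may change from line to line.

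## 3. The Number of Tasks

Our main result determines the minimax gap for every fiber group and every fiber representation.

**Theorem 1.** *Let $T\ge1$ and $N\ge2$.*

1. *If $H$ has no finite orbit, then*
$$\left|\mathcal R(T,N)-\Big(\mathrm{Cap}-\frac{\log T}{N}\Big)_+\right|\le\frac C{\sqrt N}.$$
2. *If $H$ has a finite orbit, then, whatever the value of $T$,*
$$\mathrm{Cap}-C\frac{\log N}N\le\mathcal R(T,N)\le\mathrm{Cap}.$$

The proof is in Appendix B.3.

In the first case, a gap $\delta\in(0,\mathrm{Cap})$ is reached at $\log T=(\mathrm{Cap}-\delta)N+O(\sqrt N)$. The hardest priors are simply large collections of unrelated patterns, and these would be just as hard if all tasks shared the same locations. At this order, scattered locations and arbitrary roughness cost nothing.

Many priors are much easier than the worst case. The information that a task carries about its field is measured by
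$$\iota=\log\frac{p(Y\mid X,F)}{p(Y\mid X)},\qquad \mathbb E\,\iota=I(F;Y\mid X).$$

**Theorem 2.** *Suppose that $H$ has no finite orbit. There is a constant $C_0$ such that, for $T\ge1$, $N\ge2$ and $\ell=\log T-C_0\log(N\log3T)$, a single learner satisfies*
$$r(Q,P)\le\mathbb E\Big[\Big(\mathrm{Cap}-\frac\iota N\Big)_+\mathbf 1\{\iota>\ell\}\Big]+\frac C{\sqrt N}\qquad\text{for all }P\in\mathcal P.$$
*Its output is the posterior of an invariant prior. In particular, it is $G$-equivariant and invariant to permutations of the context.*

The proof is in Appendix B.2.

When $\ell>0$, Markov's inequality bounds the first term by $\mathrm{Cap}\cdot(I(F;Y\mid X)+1)/\ell$. For example, suppose the field on the window is a Lipschitz function of a bounded latent vector of fixed dimension. Then $I(F;Y\mid X)=O(\log N)$, so for large $N$ any fixed gap is reached with polynomially many tasks. The learner needs no knowledge of this function.

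## 4. Compressing Invariant Priors

A task sees its prior only through the $N$-point marginals. We show that these have a short description.

Let $\phi:\mathbb B\to\mathbb R^D$ be a feature map with $|\phi(u)|_1\le1$ and with $L$-Lipschitz coordinates, where $L\ge1$. Let $\psi$ be a multilinear map from $(\mathbb R^D)^N$ to a Hilbert space $\mathcal V$, with $\|\psi(\mathbf e_{s_1},\dots,\mathbf e_{s_N})\|\le1$ on standard basis vectors. The **$N$-point function** of $P$ is
$$m_P(x_1,\dots,x_N)=\mathbb E\,\psi\big(\phi(F(x_1)),\dots,\phi(F(x_N))\big).$$

**Theorem 3 (Compression).** *Suppose that $H$ has no finite orbit. For every $\epsilon\in(0,1]$ there is a finite set $\mathcal Q\subset\mathcal P$ with*
$$\log|\mathcal Q|\le C\,\frac{N^2D^2}{\epsilon^2}\log^4\frac{2NDL}\epsilon$$
*such that every $P\in\mathcal P$ has some $P'\in\mathcal Q$ with $\|m_P-m_{P'}\|_{L^2(\mu^N;\mathcal V)}\le\epsilon$.*

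The proof is in Appendix B.1.

Although $m_P$ is a function of $nN$ variables, the power of $\epsilon$ is always two. The two parts of $G$ play different roles in the proof.

**Rotations** spread the energy at a high frequency over a long orbit. The total energy at high frequencies may be large, but no single mode carries much of it. At random locations it then acts like independent noise.

**Translations** let us average each sample over its shifts. After this averaging, only the large Fourier coefficients of the sample matter, and there are few of them.

## 5. Small Context Sets

### 5.1 Many Tasks

For fixed $N$, the error term in Theorem 1 does not vanish as $T$ grows. The next result covers this regime.

**Theorem 4.** *Suppose that $H$ has no finite orbit. For $N\ge1$ and $T\ge3$,*
$$\mathcal R(T,N)\le C^N\frac{(\log T)^C}{\sqrt T}.$$
*Conversely, let $\kappa=\dim H$, and let $N$ be even with $n(N-1)>\kappa$. For all sufficiently large $T$,*
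$$\mathcal R(T,N)\ge c_N\,T^{-\frac12-\frac{\kappa}{n(N-1)-\kappa}}.$$

The proof is in Appendix B.4. It follows that no exponent larger than $1/2$ is valid for all context sizes.

### 5.2 A Single Field

Many spatial predictors use only the observations closest to the target. Define $r_k(Q,P)$ like $r(Q,P)$, but condition the true predictive only on the $k$ context points nearest to $x_a$, or on all of them if there are fewer. This reference predictor still knows $P$.

**Theorem 5.** *Let $2\le k<N$.*

1. *If $H$ has no finite orbit, there is an equivariant learner that uses no training tasks and satisfies*
$$\sup_{P\in\mathcal P}r_k(Q,P)\le C_k\frac{(\log N)^{C_k}}{\sqrt N}.$$
2. *If $H$ has a finite orbit, every learner, with any number of training tasks, satisfies*
$$\sup_{P\in\mathcal P}r_k(Q,P)\ge\mathrm{Cap}-C\frac{\log k}k.$$

The proof is in Appendix B.5. Part 1 requires neither ergodicity nor knowledge of a length scale.

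## 6. Related Work

**Neural processes.** Gordon et al. (2020) represented translation-equivariant prediction maps through functional embeddings. Holderrieth et al. (2021) extended this to general fiber groups and feature types, and we use their setting. Young (2026) compares the representational capacity of several architectures. These results concern expressivity, whereas ours concern the amount of data that any architecture needs.

**Statistical gains from symmetry.** Elesedy and Zaidi (2021) proved a strict gain for linear models. Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantified the gain in kernel regression. There, symmetry multiplies the effective sample size or lowers the dimension of a smoothness class. Closest to our sampling model, Nembe (2026) studies symmetric Hölder covariances estimated from sparsely observed functions. In these works symmetry improves the rate for a class that is already learnable. In Theorem 1 it decides whether the class is learnable.

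**Prediction of stationary processes.** Siviero et al. (2022) and Wang and Ghosh (2026) study kriging and covariance estimation for isotropic Gaussian fields with an unknown kernel. For ergodic time series, conditional distributions can be estimated consistently without a model (Morvai et al., 1996), but these guarantees are not uniform over processes. We treat full non-Gaussian posteriors, uniformly over the prior.

**Techniques.** The idea that averaging over rotations suppresses high frequencies in counts of point configurations appears in Bourgain (1986). Our Fourier approximation is the weak regularity argument of Frieze and Kannan (1999), in the bounded form of Trevisan et al. (2009). Applying Maurey's sampling argument (Pisier, 1981) at several scales is standard for convex hulls (Carl et al., 1999). Truncating likelihood ratios comes from channel resolvability (Han and Verdú, 1993), and mixing over a net from Yang and Barron (1999). The lower bound for finite orbits adapts the familiar fact that sinusoids have infinite VC dimension.

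## 7. Limitations and Future Work

Our learners are mixtures over very large finite sets. We do not prove that they can be computed efficiently, or that gradient descent on a steerable network attains the same bounds. We assume bounded fields, positive noise and random locations. For an individual $N$, the exact exponent in Theorem 4 remains open.

The hard priors for groups with a finite orbit oscillate extremely fast. If all fields are known to be $\Lambda$-Lipschitz, the first two steps in the proof of Theorem 3 can be skipped. That theorem then holds for every $H$, with $L(1+\Lambda)$ in place of $L$ inside the logarithm. Our negative results are therefore compatible with the good performance of $C_4$ reported by Holderrieth et al. (2021).

It would be interesting to find the analogue of Theorem 1 on the sphere, where there is no abelian group of translations to average over.

## 8. Conclusion

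Invariance alone makes bounded stochastic fields learnable exactly when the fiber group has no finite orbit. In that case the worst-case number of tasks is determined, to leading exponential order, by the capacity of the observations. Priors whose tasks carry less information need fewer tasks, and local posteriors can be learned from a single field.

## A. Basics of Information Theory

**Gaussian observations.** Let $\gamma_u$ be the density of $\mathcal N(u,\sigma^2I)$. For $u,u'\in\mathbb B$,
$$|\log\gamma_u(y)-\log\gamma_{u'}(y)|\le\sigma^{-2}(1+|y|)\,|u-u'|.\tag{1}$$
Every posterior predictive is a mixture of the $\gamma_u$, so it lies between $\underline\gamma=\inf_{u\in\mathbb B}\gamma_u$ and $\overline\gamma=\sup_{u\in\mathbb B}\gamma_u$. By (1), the KL divergence between any two such mixtures is at most $C$.

**Capacity.** By compactness and concavity, $\mathrm{Cap}$ is attained by an $O(d)$-invariant law $\pi_*$. Its output density $\gamma_*$ satisfies (Kemperman, 1974)
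$$\mathrm{KL}(\gamma_u\|\gamma_*)\le\mathrm{Cap}\quad\text{for all }u\in\mathbb B.\tag{2}$$
Let $P_*$ be the prior with independent values of law $\pi_*$ at distinct points. It is invariant, though not measurable, and we use it only inside learners.

Write $\mathrm{KL}_N(P\|P')$ for the divergence between the laws of one task. By the chain rule, predicting with the posterior of $P'$ has gap $\mathrm{KL}_N(P\|P')/N$. By (2) and convexity, this is at most $\mathrm{Cap}$ when $P'=P_*$.

**Lemma 1.** *For any finite set $\mathcal Q$ of invariant priors, there is a learner that outputs the posterior of a mixture of them and satisfies*
$$N\,r(Q,P)\le\min_{P'\in\mathcal Q}\mathrm{KL}_N(P\|P')+\frac{\log|\mathcal Q|}{T+1}.$$

*Proof.* Put uniform weights on $\mathcal Q$, and let $\hat P_t$ be the mixture with the posterior weights after $t$ tasks. The joint mixture density of $T+1$ tasks is at least $1/|\mathcal Q|$ times their density under any $P'\in\mathcal Q$. The chain rule gives
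$$\sum_{t=0}^T\mathbb E\,\mathrm{KL}_N(P\|\hat P_t)\le(T+1)\,\mathrm{KL}_N(P\|P')+\log|\mathcal Q|.$$
Use the posterior of $(T+1)^{-1}\sum_t\hat P_t$ and apply convexity. ∎

The label densities of an invariant prior are unchanged when $G$ acts on all pairs $(x_a,y_a)$, so this learner is equivariant.

**Lemma 2.** *Let $\Theta$ index a random prior in $\mathcal P$. Let $\mathcal D$ be the training data and $V=(F(x_a))_{a\le N}$ the test values. Every learner satisfies*
$$N\sup_Pr(Q,P)\ge I(V;Y\mid X,\mathcal D)-I(V;Y\mid X,\Theta).$$
*For auxiliary variables generated independently of the test noise, the following hold.*

1. *Conditioning on them can only decrease the first term.*
2. *If $S$ takes at most $m$ values and $\tilde V$ is a function of $(X,\Theta,S)$, the second term is at most $\log m+\mathbb E|V-\tilde V|^2/(2\sigma^2)$.*

*Proof.* The learner's expected total loss is at least the conditional differential entropy of $Y$ given $(X,\mathcal D)$. The loss of the true posterior equals the conditional entropy given $(X,\Theta)$. Subtracting the entropy of the noise from both proves the inequality. Part 1 holds because conditioning reduces entropy.

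For part 2, use $I(V;Y\mid X,\Theta)\le\log m+I(V;Y\mid X,\Theta,S)$. The last term is at most $\mathbb E\,\mathrm{KL}(\mathcal N(V,\sigma^2I)\|\mathcal N(\tilde V,\sigma^2I))$. ∎

## B. Proofs

### B.1 Proof of Theorem 3

We use throughout that $\|\psi(v_1,\dots,v_N)\|\le\prod_a|v_a|_1$.

**Step 1: No high frequency carries much energy.** Let $\chi$ be a coordinate of $\phi$. The process $\chi(F(x))$ is bounded, stationary and measurable. It is mean-square continuous, since its mean-square increment equals its own average over a cube and translation is continuous in $L^2$.

By Bochner's theorem, $\mathbb E[\chi(F(x))\chi(F(0))]$ is the Fourier transform of a symmetric measure $\nu$ of mass at most one. We claim that
$$\nu(B(\xi,1))\le CL^2|\xi|^{-2/3}\quad\text{for }|\xi|\ge1.\tag{3}$$

Choose a radial Schwartz function $w$ with $\mathbf 1_{B(0,1)}\le\hat w\le\mathbf 1_{B(0,2)}$, and put
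$$a(\xi)=\Big\|\int w(x)e^{-i\langle\xi,x\rangle}\chi(F(x))\,dx\Big\|_{L^2(P)}.$$
Then $\nu(B(\xi,1))\le a(\xi)^2\le\nu(B(\xi,2))$. The field $F(h\,\cdot)$ has the law of $\rho(h)F$. Substituting $x\mapsto hx$ therefore gives
$$|a(h\xi)-a(\xi)|\le CL\|\rho(h)-I\|.$$

No nonzero vector is annihilated by the whole Lie algebra of $H$, because its orbit would be finite. By compactness there is $c_0\in(0,1]$ such that every $\xi$ admits an element $A$ of the Lie algebra with $\|A\|\le1$ and $|A\xi|\ge c_0|\xi|$. Taylor's formula gives
$$|e^{tA}\xi-\xi|\ge\tfrac12c_0t|\xi|\quad\text{for }0\le t\le c_0.$$
For $0<\theta\le c_0$, there are thus at least $c\theta|\xi|$ disjoint balls $B(e^{tA}\xi,2)$ with $t\in[0,\theta]$. One of them has mass at most $C/(\theta|\xi|)$. Hence
$$a(\xi)\le C(\theta|\xi|)^{-1/2}+CL\theta.$$
Taking $\theta=c_0|\xi|^{-1/3}$ proves (3).

**Step 2: Smoothing barely changes the $N$-point function.** Let $\beta$ be a smooth probability density supported in the unit ball. For $0<\eta\le1$, put
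$$f=\eta^{-n}\beta(\cdot/\eta)*(\phi\circ F),\qquad e=\phi\circ F-f.$$
The field $f$ is stationary, has $|f|_1\le1$, and is $C/\eta$-Lipschitz in the $\ell_1$ norm.

A coordinate $e_s$ has spectral measure $\nu'=|1-\hat\beta(\eta\,\cdot)|^2\nu$. Every unit ball has $\nu'$-mass at most $CL^2\eta^{1/2}$. For centres of norm at most $\eta^{-3/4}$, this follows from $|1-\hat\beta(\eta\xi)|\le\eta|\xi|$. For the remaining centres it follows from (3).

Let $v\in L^2$ be supported in the unit ball, and let $b$ be a fixed smooth cutoff equal to one there. Since $v=bv$, Cauchy–Schwarz gives $|\hat v|^2\le C|\hat v|^2*|\hat b|$. As $\hat b$ decays rapidly, $|\hat b|*\nu'\le CL^2\eta^{1/2}$ everywhere. Therefore
$$\mathbb E\Big|\int v\,e_s\,dx\Big|^2=\int|\hat v|^2\,d\nu'\le CL^2\eta^{1/2}\|v\|_2^2.$$
By duality, the operator $W\mapsto\mathbb E[We_s(\cdot)]$ from $L^2(P)$ to $L^2(\mu)$ has norm at most $CL\eta^{1/4}$. Expanding in an orthonormal basis gives the same bound for $\mathcal V$-valued $W$.

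Now replace $\phi(F(x_a))$ by $f(x_a)$ in $m_P$, one argument at a time. The change at position $a$ is $\sum_s\mathbb E[W_se_s(x_a)]$, where $\|W_s\|\le1$ and $W_s$ does not depend on $x_a$. It follows that
$$\|m_P-\mathbb E\,\psi(f(x_1),\dots,f(x_N))\|\le CNDL\eta^{1/4}.$$
Take $\eta=c(\epsilon/(NDL))^4$, so that this is at most $\epsilon/8$.

**Step 3: Averaging over translations.** For a deterministic function $v$ on $[-\pi,\pi)^n$, define
$$m[v](x_1,\dots,x_N)=\int_{[0,1]^n}\psi\big(v(x_1+t),\dots,v(x_N+t)\big)\,dt.$$
Stationarity gives $\mathbb E\,\psi(f(x_1),\dots,f(x_N))=\mathbb E\,m[f]$.

Divide $[-\pi,\pi)^n$ into $M^n$ equal cubes, where $M=\lceil CN/(\eta\epsilon)\rceil$. Replace $f$ by the step function $\bar f$ given by its values at the centres. This changes $m[f]$ by at most $CN/(\eta M)\le\epsilon/8$.

Identify step functions with functions on $\mathbb Z_M^n$, equipped with the uniform probability measure. Let $\|v\|_U$ be the largest modulus of a discrete Fourier coefficient of a coordinate of $v$. For step functions with values in the $\ell_1$ unit ball, we claim that
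$$\|m[v]-m[v']\|\le CND\,\|v-v'\|_U.\tag{4}$$

Replacing one argument at a time produces $ND$ terms of the form
$$\int_{[0,1]^n}(v-v')_s(x_a+t)\,W(t)\,dt,$$
where $\|W(t)\|\le1$ and $W$ does not depend on $x_a$. As a function of $x_a$, such a term is a correlation on the torus $[-\pi,\pi)^n$. Each Fourier coefficient of a step function on this torus equals a discrete coefficient times a factor of modulus at most one. Parseval's identity now proves (4).

**Step 4: Short descriptions of samples.** Fix an integer $l\ge0$, put $\delta=2^{-l}$, and start from $v=0$.

While $\|\bar f-v\|_U>2\delta$, there are a coordinate $s$ and a function $\tau$ with $\langle(\bar f-v)_s,\tau\rangle>\delta$, where $\tau$ is plus or minus the real or imaginary part of a character. Choose the first such pair in a fixed order. Add $\delta\tau\mathbf e_s$ to $v$, then apply the Euclidean projection onto the $\ell_1$ unit ball at every point.

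Each update reduces $\|\bar f-v\|_2^2$ by at least $2\delta^2-\delta^2=\delta^2$. This quantity starts at no more than one, so there are at most $4^l$ updates. The result $f_l$ satisfies
$$\|\bar f-f_l\|_U\le2^{1-l},\qquad f_0=0.$$
It is determined by its sequence of updates. Hence it belongs to a set $\mathcal F_l$, independent of $P$ and of the sample, with
$$\log|\mathcal F_l|\le4^l\log(1+4DM^n).$$

**Step 5: Sampling at every level.** For an integer $J\ge1$, write
$$\mathbb E\,m[f_J]=\sum_{l=1}^J\mathbb E\,\Delta_l,\qquad\Delta_l=m[f_l]-m[f_{l-1}].$$
By (4), $\|\Delta_l\|\le CND2^{-l}$. An average of $J^24^{J-l}$ independent copies of $\Delta_l$ has root-mean-square error at most $CND2^{-J}/J$. Some realisation attains this bound.

The sum of these $J$ realisations is within $CND2^{-J}$ of $\mathbb E\,m[f_J]$. By (4), the same is true of $\mathbb E\,m[\bar f]$. Take $J=\lceil\log_2(C'ND/\epsilon)\rceil$ with $C'$ large. The sum is then within $\epsilon/2$ of $m_P$.

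The logarithm of the number of possible sums is at most
$$\sum_{l=1}^JJ^24^{J-l}\cdot2\cdot4^l\log(1+4DM^n)=2J^34^J\log(1+4DM^n).$$
This has the required size, because $M$ is polynomial in $NDL/\epsilon$. For each sum that lies within $\epsilon/2$ of some $m_{P'}$ with $P'\in\mathcal P$, put one such $P'$ in $\mathcal Q$. ∎

### B.2 Proof of Theorem 2

In this proof, densities of $Y$ are taken relative to $\lambda(dy)=\prod_a\gamma_*(y_a)\,dy$. Put
$$\mathcal L(u,y)=\prod_a\frac{\gamma_{u_a}(y_a)}{\gamma_*(y_a)},\qquad V=(F(x_a))_a,\qquad p(x,y)=\mathbb E[\mathcal L(V,y)\mid X=x].$$
Then $\iota=\log\mathcal L(V,Y)-\log p(X,Y)$, and $P_*$ has density one.

**Step 1: Rounding the field values.** Choose a $1/N$-net $u_1,\dots,u_D$ of $\mathbb B$ with $D\le(3N)^d$. Let $\phi$ be the partition of unity with
$$\phi_s(u)\propto(2/N-|u-u_s|)_+.$$
Its coordinates are $N^C$-Lipschitz. Given $F$ and $X$, set $U_a=u_s$ with probability $\phi_s(V_a)$, independently over $a$ and independently of the noise. Then $|U_a-V_a|\le2/N$.

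Let $\mathcal Y=\{y:\sum_a|y_a|\le C_1N\}$. For $C_1$ large, Chebyshev's inequality gives $\Pr(Y\notin\mathcal Y)\le C/N$. By (1), for $y\in\mathcal Y$,
$$C^{-1}\le\frac{\mathcal L(U,y)}{\mathcal L(V,y)}\le C,\qquad|\log\mathcal L(U,y)|\le CN.\tag{5}$$
When $Y\in\mathcal Y$, the level $j_*=\lceil\log\mathcal L(U,Y)\rceil$ therefore lies in a fixed set $\mathcal J$ of at most $CN$ integers.

**Step 2: One net for each level.** For $j\in\mathcal J$, define
$$A_j(x,y)=\mathbb E\big[\mathcal L(U,y)\mathbf 1\{\mathcal L(U,y)\le e^j\}\mid X=x\big].$$
For fixed $u$, the truncated likelihood has squared $L^2(\lambda)$ norm at most $e^j$. Hence $e^{-j/2}A_j$ is an $N$-point function.

Set $\epsilon^{-2}=T/(N\log3T)^{C_2}$ and suppose for now that $\epsilon\le1$. Theorem 3 gives a set $\mathcal Q_j$, independent of $P$, containing a prior $P_j$ whose corresponding function $A_j'$ satisfies
$$\int(A_j-A_j')^2\,d\lambda\,d\mu^N\le e^j\epsilon^2.\tag{6}$$
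Apply Lemma 1 to all priors of the form
$$\frac12P_*+\frac1{2|\mathcal J|}\sum_{j\in\mathcal J}P_j,\qquad P_j\in\mathcal Q_j.$$
For $C_2$ large, the logarithm of their number is at most $T$.

Let $q$ be the density of the mixture selected by (6). It remains to bound $\mathbb E\log(p/q)$. We have $q\ge1/2$ everywhere. By (5), applied to $P_j$, we also have $q\ge cA_j'/N$ on $\mathcal Y$ for every $j$.

**Step 3: Tasks with little information are predicted well.** By (5), every measurable set $E$ satisfies
$$\Pr\big(Y\in\mathcal Y,\ j_*=j,\ (X,Y)\in E\big)\le C\int_EA_j\,d\lambda\,d\mu^N.$$
Apply this to the two sets
$$E_j=\{A_j<p/N^2\},\qquad E_j'=\{A_j\ge N^2e^j\epsilon^2,\ A_j'<A_j/2\}.$$
The integral over $E_j$ is at most $N^{-2}$. On $E_j'$ we have
$$A_j\le\frac{4(A_j-A_j')^2}{N^2e^j\epsilon^2},$$
so by (6) the integral over $E_j'$ is at most $4N^{-2}$.

Call an outcome bad if $Y\notin\mathcal Y$ or $(X,Y)\in E_{j_*}\cup E_{j_*}'$. Summing over $j$ gives $\Pr(\text{bad})\le C/N$.

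Suppose that the outcome is not bad and that $\iota\le\ell$. For $C_0$ sufficiently large,
$$p=\mathcal L(V,Y)e^{-\iota}\ge ce^{j_*-\ell}\ge N^4e^{j_*}\epsilon^2.$$
Avoiding $E_{j_*}$ gives $A_{j_*}\ge p/N^2\ge N^2e^{j_*}\epsilon^2$. Avoiding $E_{j_*}'$ then gives $A_{j_*}'\ge p/(2N^2)$. Consequently $\log(p/q)\le C\log N$.

**Step 4: The remaining tasks.** We always have $\log(p/q)\le\log(2p)$. By (1), $|\log p|\le C\sum_a(1+|y_a|)$. Cauchy–Schwarz shows that bad outcomes contribute at most $C\sqrt N$.

On the event $\iota>\ell$, use
$$(\log p)_+\le(\log\mathcal L(V,Y)-N\,\mathrm{Cap})_++(N\,\mathrm{Cap}-\iota)_+.$$
Given $V$, the variable $\log\mathcal L(V,Y)$ is a sum of $N$ independent terms. Their means are at most $\mathrm{Cap}$ by (2), and their variances are bounded by (1). The first term on the right therefore has expectation at most $C\sqrt N$. Altogether,
$$\mathbb E\log\frac pq\le\mathbb E\big[(N\,\mathrm{Cap}-\iota)_+\mathbf 1\{\iota>\ell\}\big]+C\sqrt N.$$
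Lemma 1 now gives the theorem.

Finally, if $\epsilon>1$, use $P_*$ alone. In this case $\ell\le-\log N$. Since $\mathbb Ee^{-\iota}=1$, we have $\Pr(\iota\le\ell)\le1/N$. Declare this event bad and apply Step 4. ∎

### B.3 Proof of Theorem 1

**Step 1: Upper bounds.** The bound $\mathcal R\le\mathrm{Cap}$ was shown in Appendix A. For part 1, discard tasks until $T\le\lceil e^{N\,\mathrm{Cap}}\rceil$. Then $\ell\ge\log T-C\log N$, and the expectation in Theorem 2 is at most $(\mathrm{Cap}-\ell/N)_+$.

**Step 2: A lower bound for every group.** Let $\Theta$ consist of $TN$ independent patterns $\theta_i:\mathbb R^n\to\mathbb B$. Each is $4\mathbb Z^n$-periodic and constant on the cubes of a grid of side $4/N^3$. Its values within one period are independent with law $\pi_*$. Given $\Theta$, define
$$F(x)=\rho(h)\,\theta_i(h^{-1}x+t),$$
where $i$ is uniform, $h$ is Haar distributed on $H$, and $t$ is uniform on $[0,4)^n$. This prior belongs to $\mathcal P$.

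In the first term of Lemma 2, condition also on the indices and poses $(h,t)$ of all tasks, and on the patterns used in training. With probability at least $1-C/N$, the test pattern is new and the test points lie in distinct cells modulo the period. In that case the test values are independent with law $\pi_*$. Hence
$$I(V;Y\mid X,\mathcal D)\ge N\,\mathrm{Cap}-C.$$

For the second term, let $S$ consist of the test index and the test pose rounded to precision $N^{-5}$. It takes at most $TN^C$ values. Compute $\tilde V$ with the rounded pose. Each point changes cell with probability at most $CN^{-2}$, so $\mathbb E|V-\tilde V|^2\le C$. Lemma 2 gives
$$N\,\mathcal R(T,N)\ge N\,\mathrm{Cap}-\log T-C\log N.$$
Together with $\mathcal R\ge0$, this completes part 1.

**Step 3: Groups with a finite orbit.** Fix $\xi\ne0$ with $H\xi$ finite. Round $\pi_*$ to a $1/N$-net, obtaining a law $\pi$ with at most $(3N)^d$ atoms. By (1) and the bound $|\nabla\log\gamma_*(y)|\le C(1+|y|)$, its mutual information satisfies $I(\pi)\ge\mathrm{Cap}-C/N$.

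Let $\theta:\mathbb R\to\mathbb B$ be a $1$-periodic step function, with one step per atom, whose value at a uniform point has law $\pi$. For a frequency $\omega$, define
$$F(x)=\rho(h)\,\theta(\omega\langle h\xi,x\rangle+t),\tag{7}$$
where $h$ is Haar distributed and $t$ is uniform on $[0,1)$. This prior belongs to $\mathcal P$. Let $\Theta=\omega$ be uniform on $[0,\Omega]$.

Let $S$ consist of the exact vector $h\xi$ together with $(h,t)$ rounded to precision $N^{-d-2}$. Because the orbit is finite, $S$ takes at most $N^C$ values. Compute $\tilde V$ from (7), using the exact $h\xi$ inside $\theta$ and the rounded pose elsewhere. Then $\mathbb E|V-\tilde V|^2\le C$ for every frequency and all locations. Thus
$$I(V;Y\mid X,\Theta)\le C\log N.\tag{8}$$

For the first term of Lemma 2, fix the locations and poses of all $T+1$ tasks. Almost surely the $(T+1)N$ numbers $\langle h\xi,x_a\rangle$ are linearly independent over $\mathbb Q$. As $\Omega\to\infty$, the phases in (7) therefore converge jointly to independent uniform variables modulo one, since every nontrivial character averages to zero.

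The values of $\theta$ consequently converge in law to independent draws from $\pi$. Condition also on the training values. The resulting conditional information is a bounded continuous function of a joint law on a finite set. By dominated convergence,
$$\liminf_{\Omega\to\infty}I(V;Y\mid X,\mathcal D)\ge N\,I(\pi).\tag{9}$$
Equations (8) and (9) prove part 2. ∎

### B.4 Proof of Theorem 4

**Step 1: A net in KL divergence.** We claim that for $0<\epsilon<1$ there is $\mathcal Q\subset\mathcal P$ with
$$\log|\mathcal Q|\le C^N\epsilon^{-2}\log^C(3/\epsilon),\qquad\sup_{P\in\mathcal P}\min_{P'\in\mathcal Q}\mathrm{KL}_N(P\|P')\le C^N\epsilon^2.\tag{10}$$

The map $u\mapsto\gamma_u/\sqrt{\underline\gamma}$ extends to an entire function from $\mathbb C^d$ to $L^2(\mathbb R^d)$. Indeed, locally uniformly in $u$, it is bounded by $C\exp(-|y|^2/(4\sigma^2)+C|y|)$. Cauchy's estimates give
$$\gamma_u/\sqrt{\underline\gamma}=\sum_\alpha u^\alpha b_\alpha,\qquad\|b_\alpha\|_2\le C4^{-|\alpha|}.$$
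Keep the multi-indices with $|\alpha|\le C\log(3/\epsilon)$. Take $\phi_\alpha(u)=2^{-d-|\alpha|}u^\alpha$ and
$$\psi(\mathbf e_{\alpha_1},\dots,\mathbf e_{\alpha_N})=C_3^{-N}\bigotimes_a2^{d+|\alpha_a|}b_{\alpha_a}.$$
For $C_3$ large these satisfy the hypotheses of Theorem 3, with $L=1$ and $D\le C\log^d(3/\epsilon)$.

The function $C_3^Nm_P$ is within $C^N\epsilon$ of $p(y\mid x)/\prod_a\underline\gamma(y_a)^{1/2}$, where $p$ is now the Lebesgue density. The claim (10) follows from
$$\mathrm{KL}_N(P\|P')\le\int\frac{(p-p')^2}{p'}\,dy\,d\mu^N\le\int\frac{(p-p')^2}{\prod_a\underline\gamma(y_a)}\,dy\,d\mu^N.\tag{11}$$
Lemma 1 with $\epsilon=T^{-1/4}$ proves the upper bound. In the remaining steps, constants may also depend on $N$.

**Step 2: Almost orthogonal perturbations.** The group $\Gamma=H\times S_N\times\{\pm1\}$ acts isometrically on the space
$$\Big\{\boldsymbol\xi\in(\mathbb R^n)^N:\sum_a\xi_a=0\Big\},$$
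which has dimension $n(N-1)$. An orbit in the ball of radius $\Lambda$ is covered by $C\Lambda^{\kappa/2}$ balls of radius $\sqrt\Lambda$. A greedy choice therefore yields $c\Lambda^{(n(N-1)-\kappa)/2}$ orbits at mutual distance at least $\sqrt\Lambda$.

Take $M=\lceil C_4\sqrt T\rceil$ and $\Lambda\asymp T^{1/(n(N-1)-\kappa)}$, so that there are $M$ such orbits. Choose representatives $\boldsymbol\xi^j$ and define the real functions
$$g_j(x)=\int_\Gamma e^{i\langle\tau\boldsymbol\xi^j,x\rangle}\,d\tau,\qquad|g_j|\le1.$$
Fix a nonzero smooth function $w\ge0$ below the density of $\mu^N$, with $\hat w\ge0$. Then $\int g_j^2w\ge c\Lambda^{-\kappa}$. For $i\ne j$, the integral $\int g_ig_jw$ decays faster than any power of $\Lambda$. For large $T$ it follows that
$$\int\Big(\sum_ja_jg_j\Big)^2w\ge c\Lambda^{-\kappa}\sum_ja_j^2.\tag{12}$$

**Step 3: Priors realising the perturbations.** Fix $\omega\in\{\pm1\}^M$. Draw $j$ uniformly and $h$ from Haar measure. Draw angles $t_1,\dots,t_N$ with density $1+\omega_j\cos(\sum_at_a)$ relative to the uniform law, and put
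$$f(x)=\frac1N\sum_a\cos(\langle h\xi_a^j,x\rangle+t_a).$$
This scalar field is invariant, because $\sum_a\xi_a^j=0$. Let $F(x)=s(x)v$, where $v$ is an independent uniform unit vector in $\mathbb R^d$ and the signs $s(x)$ are conditionally independent with mean $f(x)$. We deal with measurability in Step 4.

With $\gamma_v^\pm=(\gamma_v\pm\gamma_{-v})/2$, the label density is
$$p_\omega(y\mid x)=\mathbb E\prod_a\big(\gamma_v^+(y_a)+f(x_a)\gamma_v^-(y_a)\big).$$
A term in the expansion depends on $\omega$ only if it involves all $N$ angles. Each angle then occurs exactly once. Integrating over the angles gives
$$p_\omega(y\mid x)=p_0(y\mid x)+g_\omega(x)b(y),$$
where $p_0$ does not depend on $\omega$ and
$$g_\omega=\frac1M\sum_j\omega_jg_j,\qquad b(y)=\frac{N!}{(2N)^N}\,\mathbb E\prod_a\gamma_v^-(y_a).$$
Since $N$ is even, $b$ is positive when $y_1=\dots=y_N\ne0$. In particular $\|b\|_1>0$.

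**Step 4: Reduction to testing.** By (11), changing one sign changes the law of the training data by at most $CT/M^2\le1/2$ in KL divergence, for $C_4$ large. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\omega$ makes at least $M/4$ errors in expectation for some $\omega$.

A learner defines a joint density $q(y\mid x)$ by multiplying its predictions. Put
$$\hat g(x)=\|b\|_1^{-1}\int\operatorname{sign}(b)\,(q-p_0)\,dy.$$
Pinsker's inequality bounds its gap from below by $c\,\mathbb E\int(\hat g-g_\omega)^2w$. Estimate $\omega$ by the nearest $g_{\omega'}$ in $L^2(w)$. By (12), the gap is at least $c\Lambda^{-\kappa}/M$ for some $\omega$, which is the stated bound.

To obtain priors in $\mathcal P$, replace $s(x)$ by $\operatorname{sign}(f(x)-W(x/\eta))$. Here $W$ has independent uniform values in $[-1,1]$ on the cells of a uniformly rotated and shifted unit grid. These fields are measurable and invariant. Their label densities equal $p_\omega$ whenever all locations are more than $\eta\sqrt n$ apart. Since $\hat g$ is bounded, the lower bound passes to the limit $\eta\to0$. ∎

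### B.5 Proof of Theorem 5

**Step 1: Rescaling neighbourhoods.** Divide the context sizes $k\le m<N$ into epochs $2^i\le m<2^{i+1}$. In epoch $i$, put $R=C_k\log N$ and $s=(R/2^i)^{1/n}$.

For $s\le2$, every $x$ in the window satisfies $\mu(B(x,s))\ge cs^n$. A binomial tail bound shows that the $k$ nearest neighbours $z_1,\dots,z_k$ lie within distance $s$ of the target $z_0$, except with probability at most $1/N$. For $s>2$ this holds automatically.

On this event, consider the points
$$t+\frac{z_b-z_0}{2s},\qquad b=0,\dots,k,$$
where $t$ is independent and uniform in the ball of radius $1/2$. They lie in the unit ball. Given $z_0$, the density of the ordered neighbours is at most $(Cm)^k$. The rescaled points therefore have a subprobability density at most $(CR)^{k+1}$ relative to $\mu^{k+1}$.

**Step 2: Mixing local predictors.** Take the net (10) for $k+1$ points with $\epsilon=N^{-1/4}$. The law of $F(2s\,\cdot)$ belongs to $\mathcal P$, so some member of the net approximates it. After undoing the rescaling, each member defines an equivariant predictor from the $k$ nearest observations.

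By stationarity, a common shift of the locations does not affect the law of the labels. The conditional KL divergence of one label is at most the joint divergence, and it is always at most $C$. The approximating member therefore has expected excess loss at most
$$(CR)^{k+1}N^{-1/2}+C/N$$
at every step of the epoch.

Within each epoch, start with uniform weights on the net. Predict with the weighted mixture, and multiply each weight by the density that its predictor assigned to the observed label. The product of the mixture predictions equals the average of the products of the individual predictions. For every data sequence, the additional loss in the epoch is thus at most
$$\log|\mathcal Q|\le C_k\sqrt N\log^CN.$$
Use $\gamma_*$ for the first $k$ predictions, at a total cost of at most $Ck$. Summing over the $O(\log N)$ epochs and dividing by $N$ proves part 1.

**Step 3: Groups with a finite orbit.** Use the priors (7), with $\pi_*$ rounded at precision $1/k$. By (9), as $\Omega\to\infty$, the learner's average loss exceeds the entropy of the noise by at least $\mathrm{Cap}-C/k$.

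It remains to bound the loss of the reference predictor. The law of the labels depends on the frequency and the locations only through
$$\Phi_a=(\omega\langle\xi',x_a\rangle\bmod1)_{\xi'\in H\xi}.$$
A character of $(\Phi_a)_a$ has the form $\exp(2\pi i\omega\sum_a\langle\eta_a,x_a\rangle)$, where each $\eta_a$ is an integer combination of vectors in $H\xi$. For almost all locations, its mean tends to zero unless every $\eta_a$ vanishes. Given the locations, the $\Phi_a$ therefore become independent and identically distributed as $\Omega\to\infty$. The choice of neighbours depends only on the locations.

After integration over $t$, the label densities are continuous in the phases. They lie between products of $\underline\gamma$ and of $\overline\gamma$, so the conditional entropies are continuous too. We may thus compute the limiting loss with independent, identically distributed phases.

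For any $k+1$ phases, the argument for (8) bounds the total information between the values and the labels by $C\log k$. In the limit the pairs $(\Phi_a,y_a)$ are exchangeable, so the successive terms in the chain rule for this information are non-increasing. The last term is at most $C(\log k)/k$. It equals the amount by which the loss given $k$ neighbours exceeds the entropy of the noise.

The first $k$ predictions contribute at most $C\log k$ in total, by the same information bound. Since $N>k$, subtracting the two average losses proves part 2. ∎
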